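# A short proof of the gap condition for an optimal basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye showed that a large enough gap in the sorted slacks of a central path point gives information about the optimum of a linear program. If the constraints below the gap are linearly independent, they are tight on the optimal face; if they span, they include every constraint tight on that face. We prove both statements from one rounding lemma and the existence of an optimal vertex. The proof also lowers the required gap from $(\bar\chi_A+1)\sqrt n$ to $\bar\chi_A\sqrt n$.

## 1 The gap condition

Let $A$ be a real $m\times n$ matrix of rank $m$, and let $\mathbf b\in\mathbb R^m$ and $\mathbf c\in\mathbb R^n$. We study the linear program

$$
\begin{array}{ll}\text{minimize}&\mathbf b^T\mathbf y\\ \text{subject to}&A^T\mathbf y-\mathbf s=\mathbf c,\quad \mathbf s\ge\mathbf 0,\end{array}\tag{1}
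$$

together with its primal,

$$
\begin{array}{ll}\text{maximize}&\mathbf c^T\mathbf x\\ \text{subject to}&A\mathbf x=\mathbf b,\quad \mathbf x\ge\mathbf 0.\end{array}\tag{2}
$$

A *central path point* is a feasible triple $(\mathbf x,\mathbf y,\mathbf s)$ whose products $x_is_i$ all equal one number $\mu>0$. We assume that such a point is given, so both problems have optimal solutions.

Let $I$ be the set of indices whose slack is zero in every optimal solution of (1). Vavasis and Ye [10] take the feasible region of (1) to be bounded and define $I$ by the zero slacks at the analytic center of the optimal face. The two definitions agree, because that center lies in the relative interior of the face.

Suppose that two consecutive slacks in sorted order have ratio greater than $(\bar\chi_A+1)\sqrt n$, where $\bar\chi_A$ is the condition number defined in Section 2. Let $J$ index the slacks below this gap. The main result of [10], stated there as Theorems 2–4, has three parts. If the columns of $A$ indexed by $J$ are independent, then $J\subset I$. If they span, then $I\subset J$. If they do both, then $I=J$ and the optimum is unique.

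The proof in [10] compares the given point with the strictly complementary limit of the central path. It tabulates bounds on four classes of indices, corrects signs with an auxiliary vector, and builds a diagonal scaling case by case to contradict a norm inequality. The closest later results that we know are the proximity theorems of Dadush, Natura and Végh [2, Section 3], surveyed in [3, Section 6]. These infer the support of an optimum from an exact optimum of a perturbed problem. They use a different condition number, and they rest on Hoffman-type bounds obtained from sign-consistent circuit decompositions.

The proof in Section 3 needs none of these constructions. We drop the inequalities that the gap suggests are inactive, and observe that *every vertex of the relaxed problem satisfies them strictly*.

The ingredients are known. Discarding inequalities with large slack goes back at least to Tardos [7]. Rounding an interior point to a guessed face is the usual way to terminate an interior point method [5], and the primal rounding used below appears in Mehlhorn and Saxena [4, Section 5]. There it is applied to integer data, after $\mu$ is small enough to reveal the optimal partition. Our contribution is to apply the rounding at an optimal basis of the relaxed problem, where the gap alone suffices.

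## 2 Bases and the parameter $\bar\chi_A$

For an index set $K$, we write $A_K$ and $\mathbf v_K$ for the corresponding columns of $A$ and entries of $\mathbf v$. We call $K$ a *basis* if $A_K$ is square and invertible. All norms are 2-norms. The condition number is

$$
\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|,\tag{3}
$$

where $D$ ranges over the positive definite diagonal matrices. Stewart [6] and Todd [8] showed that it is finite.

Apart from linear programming duality, the only result we use without proof is the following textbook fact.

**Theorem 1** ([1, Theorems 2.3, 2.6 and 2.8]) *A linear function that is bounded below on a nonempty polyhedron in $\mathbb R^d$ containing no line attains its minimum at a vertex, that is, an extreme point. At a vertex, $d$ linearly independent constraints are tight.*

We need just one property of $\bar\chi_A$. It is the easy half of a known characterization [9], and is equivalent to the first inequality of [10, Lemma 2].

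**Lemma 1** *Every basis $K$ satisfies $\|A_K^{-1}A\|\le\bar\chi_A$.*

PROOF. Give $D$ the diagonal entries $1$ on $K$ and $\epsilon$ elsewhere. As $\epsilon\to0^+$, the columns indexed by $K$ of the matrix in (3) tend to $A^T(A_KA_K^T)^{-1}A_K=(A_K^{-1}A)^T$. ∎

## 3 The main results

Fix a central path point $(\mathbf x,\mathbf y,\mathbf s)$, with indices numbered so that $s_1\le\dots\le s_n$. Put

$$
g=\bar\chi_A\sqrt n.
$$

Throughout this section we assume that $s_{j+1}>gs_j$ for some $j$, and we set $J=\{1,\dots,j\}$. Every gap in the sense of [10] meets this assumption. Since $x_i=\mu/s_i$, the primal variables have the same gap in reverse: $x_1\ge\dots\ge x_n$ and $x_j>gx_{j+1}$.

The next lemma uses a basis to round small entries to zero while the large ones stay positive.

**Lemma 2** *For every basis $K$:*

*(a) there is a vector $\mathbf y^K$ whose slack $\mathbf s^K=A^T\mathbf y^K-\mathbf c$ is zero on $J\cap K$ and positive outside $J$;*

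*(b) there is a vector $\mathbf x^K$ with $A\mathbf x^K=\mathbf b$ that is zero outside $J\cup K$ and positive on $J$.*

PROOF. Let $M=A_K^{-1}A$, so that $\|M\|\le\bar\chi_A$ by Lemma 1.

For (a), let $\mathbf v$ equal $\mathbf s$ on $J$ and zero elsewhere, and put $\mathbf y^K=\mathbf y-A_K^{-T}\mathbf v_K$. Then $\mathbf s^K=\mathbf s-M^T\mathbf v_K$. On $K$ this agrees with $\mathbf s-\mathbf v$, so it is zero on $J\cap K$. For $i\notin J$,

$$
s^K_i\ \ge\ s_i-\bar\chi_A\|\mathbf v\|\ \ge\ s_{j+1}-gs_j\ >\ 0.
$$

For (b), let $\mathbf u$ equal $\mathbf x$ outside $J$ and zero on $J$. Form $\mathbf x^K$ from $\mathbf x-\mathbf u$ by adding $M\mathbf u$ to the entries indexed by $K$. Then $\mathbf x^K$ is zero outside $J\cup K$, and $A\mathbf x^K=\mathbf b-A\mathbf u+A_KM\mathbf u=\mathbf b$. For $i\in J$,

$$
x^K_i\ \ge\ x_i-\bar\chi_A\|\mathbf u\|\ \ge\ x_j-gx_{j+1}\ >\ 0.
$$

∎

In each of the next two proofs, one half of the lemma bounds the relaxed problem, and the other half shows that its optimal vertex is feasible for the original problem.

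**Theorem 2** *With $J$ below a gap as above, if the columns of $A_J$ are linearly independent, then $J\subset I$.*

PROOF. Relax (2) by dropping the sign constraints indexed by $J$. The relaxed region contains $\mathbf x$, and it contains no line because the columns of $A_J$ are independent. Choose a basis $B\supset J$. By Lemma 2(a), $\mathbf s^B$ is nonnegative and zero on $J$, so every point $\mathbf x'$ of the region satisfies

$$
\mathbf c^T\mathbf x'=\mathbf b^T\mathbf y^B-(\mathbf s^B)^T\mathbf x'\le\mathbf b^T\mathbf y^B.
$$

By Theorem 1, the relaxation has an optimal vertex $\bar{\mathbf x}$.

The columns indexed by $J\cup\{i:\bar x_i\ne0\}$ are independent, since a dependence $\mathbf z$ among them would put both points $\bar{\mathbf x}\pm\epsilon\mathbf z$ in the region for small $\epsilon$. Extend this index set to a basis $K$. Both $\bar{\mathbf x}$ and $\mathbf x^K$ are zero outside $K$ and are mapped by $A$ to $\mathbf b$, so they are equal. By Lemma 2(b), $\bar{\mathbf x}$ is positive on $J$. It is therefore feasible, and hence optimal, for (2). Complementary slackness gives $J\subset I$. ∎

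**Theorem 3** *With $J$ below a gap as above, if the columns of $A_J$ span $\mathbb R^m$, then $I\subset J$.*

PROOF. Relax (1) by dropping the constraints outside $J$. The relaxed region $\{\mathbf y':A_J^T\mathbf y'\ge\mathbf c_J\}$ contains $\mathbf y$, and it contains no line because the columns of $A_J$ span. Choose a basis $B\subset J$. By Lemma 2(b), $\mathbf x^B$ is nonnegative and zero outside $J$, so every point $\mathbf y'$ of the region satisfies

$$
\mathbf b^T\mathbf y'=(\mathbf x^B)^TA^T\mathbf y'\ge\mathbf c^T\mathbf x^B.
$$

By Theorem 1, the relaxation has an optimal vertex $\bar{\mathbf y}$, at which the constraints of some basis $K\subset J$ are tight.

These constraints are also tight at $\mathbf y^K$, so $\bar{\mathbf y}=\mathbf y^K$. By Lemma 2(a), $\bar{\mathbf y}$ has positive slack outside $J$. It is therefore feasible, and hence optimal, for (1), and no index outside $J$ belongs to $I$. ∎

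**Theorem 4** *With $J$ below a gap as above, if $J$ is a basis, then $I=J$ and (1) has exactly one optimal solution.*

PROOF. Theorems 2 and 3 give the two inclusions. Every optimal solution is then tight on $J$, so it equals $A_J^{-T}\mathbf c_J$. ∎

## 4 Remarks

Centrality served only to carry the gap from $\mathbf s$ to $\mathbf x$. The same proofs apply to any feasible triple and any nonempty proper index set $J$ such that

$$
\min_{i\notin J}s_i>g\max_{i\in J}s_i\qquad\text{and}\qquad\min_{i\in J}x_i>g\max_{i\notin J}x_i.
$$

In particular, if a feasible triple has $0<\alpha\le x_is_i\le\beta$ for all $i$, then a gap in the slacks greater than $g\beta/\alpha$ is enough.

The threshold $\bar\chi_A\sqrt n$ cannot be multiplied by an absolute constant less than $1$. To see this, take $m=1$ and $n\ge3$, and minimize $y$ subject to $-y\ge-1$ and $n-1$ copies of $y\ge0$. Here $A=(-1,1,\dots,1)$ and $I=\{2,\dots,n\}$. For $D=\operatorname{diag}(\mathbf d)$, the norm in (3) is $\sqrt n\,\|\mathbf d\|/\sum_i d_i$, so $\bar\chi_A=\sqrt n$ and $g=n$. A point $y\in(0,1)$ is on the central path when

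$$
\frac{n-1}{y}-\frac1{1-y}=\frac1\mu
$$

for some $\mu>0$. The ratio $s_2/s_1=y/(1-y)$ thus takes every value in $(1,n-1)$ along the path. At these points $J=\{1\}$ is a basis disjoint from $I$. Hence Theorems 2–4 all fail on this example if $g$ is replaced by any number below $n-1$.
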